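# The Efficiency Bound for Estimators Built on the Least Median of Squares Objective Function

Claude

*Autonomous unpublished manuscript*

Jun, Pinkse, and Wan (2010) obtain a $\sqrt n$–consistent, high–breakdown regression estimator by integrating an exponential transform of the *least median of squares* objective function. We determine how much precision can be extracted from that function. Under smoothness conditions on the data distribution, we find the exact local asymptotic minimax bound for estimators that use the data only through the objective function and are insensitive to relative errors of size $n^{-3/4}\log n$ in it. If the error and the $d$ regressors are jointly elliptical and there is no intercept, the bound is attained by replacing the exponential with the power $-(d+3)$. The resulting estimator is scale equivariant, needs no scaling parameter, and keeps the best breakdown point. In the normal design without intercept its efficiency, using the median, is 43% for $d=1$ and tends to one as $d\to\infty$. In that design the bound also holds, with no regularity condition, for every algorithm that makes at most $n^\tau$ exact adaptive evaluations of the objective function, where $\tau<1/(4d+32)$. Some restriction is necessary: unlimited exact access permits an efficiency above 99%.

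## 1. Introduction

We ask how far the integration–based regression estimator of Jun, Pinkse, and Wan (2010), henceforth JPW, can be improved. Let $\hat M(\theta)$ be the median, or another quantile, of the absolute residuals at $\theta\in\mathbb R^d$. Minimizing $\hat M$ gives the least median of squares (LMS) estimator of Rousseeuw (1984), which converges at rate $\sqrt[3]n$ (Kim and Pollard, 1990). Smoothing improves this rate without reaching $\sqrt n$ (Zinde-Walsh, 2002). JPW, building on Chernozhukov and Hong (2003), show that

$$\hat\theta_g=\frac{\int\theta\, g\{\hat M(\theta)\}\,d\theta}{\int g\{\hat M(\theta)\}\,d\theta} \tag{1}$$

is $\sqrt n$–consistent for $g(m)=\exp(-\alpha m^2)$. Their estimator is not scale equivariant, and its variance depends on $\alpha$. One might hope to do better with another $\alpha$, another $g$, or an entirely different use of $\hat M$.

We find the limit of such improvements. Each $\theta$ determines a slab in the sample space, on which the absolute residual is at most its population quantile. Project the score of the model on the closed span of the centered indicators of these slabs, and let $\mathscr I^*$ be the variance of the projection. Under smoothness conditions, $\mathscr I^{*-1}$ is the sharp variance bound for all functions of $\hat M$ that tolerate relative errors of size $n^{-3/4}\log n$. This result permits an intercept and dependence between errors and regressors.

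For elliptical designs without intercept we compute $\mathscr I^*$ and show that (1) attains the bound with

$$g(m)=m^{-(d+3)}. \tag{2}$$

The same weight function works for all such designs, and it is essentially the only one that does. In particular, no value of $\alpha$ makes the JPW estimator optimal. Table 1 gives the bound for normal data.

| $d$ | 1 | 2 | 3 | 5 | 9 | $\to\infty$ |
|---|---|---|---|---|---|---|
| efficiency | 0.43 | 0.51 | 0.57 | 0.66 | 0.76 | 1 |

Table 1. The efficiency bound (7), relative to least squares, for the median and a normal design without intercept. It is attained by (2).

The closest earlier bound that we know of is due to Hössjer (1992). It says that S–estimators with the usual monotone loss and breakdown point one half have normal efficiency at most 33%. That result concerns the minimizer of a robust scale. Ours fixes the scale and lets the way it is used vary. Every entry of table 1 exceeds Hössjer's bound. Full efficiency is compatible with a high breakdown point if one returns to the individual residuals (Gervini and Yohai, 2002), so table 1 measures the cost of not doing so.

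The form of $\mathscr I^*$ is familiar from the method of moments (Chamberlain, 1987; Carrasco and Florens, 2000). Quantiles of projections have also been used as moments, for instance by Bernardi, Petrella, and Stolfi (2017). However, $\mathscr I^*$ is *not* the information in the statistic $\hat M$. The kinks of $\hat M$ reveal most of the observations, and we use this to construct a nearly efficient estimator for normal data.

The task is therefore to show that this extra information is out of reach. For estimators that tolerate small errors we use a coupling. For algorithms that evaluate $\hat M$ exactly, at a limited number of adaptively chosen points, we use a switching argument in the spirit of McKay and Wormald (1990). The second result is confined to the normal design.

Sections 2 and 3 introduce the estimator based on (2) and its breakdown point. Section 4 contains the general bound and section 5 the elliptical case. Section 6 treats exact evaluations. All proofs are in the appendices.

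## 2. Estimator

We observe $y_i=x_i^\intercal\theta_0+u_i$, $i=1,\dots,n$, where the $z_i=(u_i,x_i^\intercal)^\intercal$ are i.i.d. with law $P$ on $\mathbb R^p$, $p=d+1$. Fix $0<q<1$ and integers $N=qn+O(1)$. Let $\hat M(\theta)$ be the $N$–th smallest of the $|y_i-x_i^\intercal\theta|$, and define

$$\hat\theta=\frac{\int\theta\,\hat M(\theta)^{-(d+3)}d\theta}{\int\hat M(\theta)^{-(d+3)}d\theta}. \tag{3}$$

If $\hat M$ has zeros, $\hat\theta$ is instead their average.

Since $\int_0^\infty\alpha^{(d+1)/2}e^{-\alpha m^2}d\alpha$ is proportional to $m^{-(d+3)}$, the estimator (3) integrates out the scaling parameter of JPW. Obtaining equivariance by integrating out a scale is an idea of Pitman (1939). What matters here is the exponent.

## 3. Breakdown Point

Let $\hat\gamma$ be the largest number of $x_i$'s in a proper linear subspace of $\mathbb R^d$.

**Theorem 1.** *If $\hat\gamma+1<N<n$, then $\hat\theta$ is well defined and is regression, affine, and scale equivariant. Its replacement breakdown point is at least $\{\min(n-N,N-\hat\gamma-1)+1\}/n$.*

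This is the bound in theorem 1 of JPW. For regressors in general position and $N=\lfloor(n+d)/2\rfloor$ it equals $\{\lfloor(n-d)/2\rfloor+1\}/n$. No regression equivariant estimator does better (Rousseeuw and Leroy, 1987, section 3.4).

## 4. Asymptotics

Let $A(t,m)=P(|u-x^\intercal t|\le m)$.

**Assumption A.** *$A(t,0)=0$ for all $t$, and $A$ is continuously differentiable on $\mathbb R^d\times(0,\infty)$. For some $0<\eta<\min(q,1-q)$, we have $m\,\partial_mA(t,m)\ge\eta$ whenever $|A(t,m)-q|\le\eta$.*

Define $m(t)$ by $A\{t,m(t)\}=q$, and let

$$\mathscr D(t)=\partial_mA\{t,m(t)\},\qquad S_t=\{z:|u-x^\intercal t|\le m(t)\},\qquad\chi_t=I_{S_t}-q.$$

Let $P_h$ be the law of $(u+x^\intercal h,x)$.

**Assumption B.** *For some $\mathbb R^d$–valued $s\in L^2(P)$, $\sup_D|P_h(D)-P(D)-\mathbb E(h^\intercal s\,I_D)|=O(\|h\|^{3/2})$ as $h\to0$, where $D$ ranges over the Borel sets.*

The function $s$ is the score, and it has mean zero. The next assumption is used only to construct estimators.

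**Assumption C.** *$(-u,x)$ has law $P$, and $\inf_t m(t)/(1+\|t\|)>0$.*

Assumptions A to C hold for independent normal errors and nondegenerate normal regressors, with or without an intercept. For assumption A, note that if $|N(a,1)|$ has $v$–quantile $m$, then $\Phi(m-|a|)\in[v,(1+v)/2]$. Its density at $m$ is therefore bounded below, uniformly in $a$ and in $v$ near $q$, and so is $m$.

Call $g\ge0$ *admissible* if it is continuously differentiable on $(0,\infty)$, $\int g\{m(t)\}dt>0$, and $g(m)+m|g'(m)|=O(m^{-d-1-\epsilon})$ as $m\to\infty$ for some $\epsilon>0$. Both (2) and $\exp(-\alpha m^2)$ are admissible.

Let $\delta_n=n^{-3/4}\log n$. Call an estimator $T_n(\hat M)$ *stable* if, at $\theta_0$,

$$\sup\big\{\sqrt n\,\|T_n(M)-T_n(\hat M)\|:\ e^{-\delta_n}\hat M\le M\le e^{\delta_n}\hat M\big\}\to0$$

in outer probability. Here $M$ ranges over the objective functions of samples of size $n$. These perturbations are much smaller than the sampling error in $\hat M$. No differentiability, equivariance, or asymptotic normality is required.

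**Theorem 2.** *Let assumptions A and C hold and let $g$ be admissible. Then $\hat\theta_g$ is stable and $\sqrt n(\hat\theta_g-\theta_0)=n^{-1/2}\sum_i\psi_g(z_i)+o_p(1)$, where*

$$\psi_g=-\frac{\int t\,g'\{m(t)\}\,\mathscr D(t)^{-1}\chi_t\,dt}{\int g\{m(t)\}\,dt} \tag{4}$$

*is bounded and has mean zero. If assumption B also holds, then $\mathbb E(\psi_gs^\intercal)=I_d$.*

For $g(m)=\exp(-m^2)$, (4) is formula (13) of JPW, derived there under different assumptions. Like them, we call $\psi_g$ the influence function.

Let $\mathscr L$ be the closed linear span of $\{\chi_t:t\in\mathbb R^d\}$ in $L^2(P)$. Let $s^*$ be the componentwise projection of $s$ on $\mathscr L$, and let $\mathscr I^*=\mathbb E(s^*s^{*\intercal})$. We measure the precision with which $T_n$ estimates $a^\intercal\theta$ by the local risk

$$\mathscr R(a)=\sup_{b<\infty}\ \sup_F\ \liminf_{n\to\infty}\ \max_{h\in F}\ \mathbb E_{\theta_0+h/\sqrt n}\min\Big[b,\ n\{a^\intercal(T_n-\theta_0-h/\sqrt n)\}^2\Big], \tag{5}$$

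where $F$ ranges over the finite subsets of $\mathbb R^d$. If $T_n$ is regression equivariant and $\sqrt n(T_n-\theta_0)\xrightarrow{d}N(0,\mathscr V)$, then $\mathscr R(a)=a^\intercal\mathscr Va$.

**Theorem 3.** *Let assumptions A and B hold.*

*(i) If $\mathscr I^*$ is nonsingular, every stable estimator has $\mathscr R(a)\ge a^\intercal\mathscr I^{*-1}a$ for all $a$.*

*(ii) If assumption C also holds, then $\mathscr I^*$ is nonsingular. For every $\epsilon>0$, some stable estimator, which may depend on $P$, has $\mathscr R(a)\le(1+\epsilon)a^\intercal\mathscr I^{*-1}a$ for all $a$.*

The lower bound applies even to estimators that know $P$.

As an example, take the constant–only model with standard normal errors and $q=1/2$. In terms of $v=\Phi(u)$, the slabs are the intervals of length one half. Hence $\mathscr L$ consists of the functions that change sign under $v\mapsto v+1/2 \pmod 1$, and

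$$\mathscr I^*=\frac12-\int_0^{1/2}\Phi^{-1}(v)\,\Phi^{-1}(v+1/2)\,dv\approx0.66.$$

This is little more than the efficiency $2/\pi$ of the sample median.

## 5. Influence Function

**Assumption D.** *$P$ has a positive continuous density that depends only on $R=\|z\|$.*

By equivariance, the results of this section extend to designs in which $(u/\sigma,\Sigma^{-1/2}x)$ is spherical for unknown $\sigma$ and $\Sigma$. An intercept is excluded. The normal and multivariate $t$ laws satisfy assumptions A to D. The normal law with $d=1$ is the design of figure 1 in JPW.

Let $c=m(0)$, let $f_1$ be the density of $|u|$, and let $\kappa_d=\Gamma\{(d+1)/2\}/\{\sqrt\pi\,\Gamma(d/2)\}$.

**Theorem 4.** *Let assumptions A, B, and D hold. Then $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,\mathscr I^{*-1})$, and the influence function of $\hat\theta$ is*

$$\psi(z)=\frac{2\kappa_d(d+1)(d+3)}{d\,f_1(c)}\ \frac{ux}{R^3}\Big(1-\frac{c^2}{R^2}\Big)_+^{d/2}. \tag{6}$$

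*For admissible $g$, the asymptotic variance of $\hat\theta_g$ equals $\mathscr I^{*-1}$ if and only if $g(m)$ is proportional to $m^{-(d+3)}$ on $[c,\infty)$.*

*If $P=N(0,I_p)$, then $\mathscr I^*=e_d(q)I_d$, where*

$$e_d(q)=\frac{2e^{-c^2}\,\Gamma(d/2+1)^2}{(d+1)(d+3)\,\Gamma\{(d+1)/2\}^2\ \mathbb E\{W^{-1}(1-c^2/W)_+^d\}}, \tag{7}$$

*$W\sim\chi^2_{d+1}$, and $c=\Phi^{-1}\{(1+q)/2\}$. Moreover, $e_d(q)\to1$ as $d\to\infty$.*

Thus $\hat\theta$ attains the bound without knowledge of the radial distribution. Table 1 follows from (7) by expanding the expectation in incomplete gamma functions.

The function (6) is bounded and tends to zero as $\|z\|\to\infty$. For $d\ge2$ it is also Lipschitz, so the local shift sensitivity is finite in these designs.

## 6. Computation

One evaluation of $\hat M$ takes $O(n)$ operations, which is what makes integration computationally attractive. An algorithm with exact evaluations need not be stable, so theorem 3 does not cover it.

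A *$K$–evaluation estimator* is a measurable, possibly randomized, procedure that sees the data only through exact values $\hat M(\theta_1),\dots,\hat M(\theta_K)$. Each $\theta_j$ may depend on the earlier values. The points may be arbitrarily close together, and there is no limit on other computation.

**Theorem 5.** *Let $P=N(0,I_p)$.*

*(i) If $K\le n^\tau$ for some $\tau<1/(4d+32)$, every $K$–evaluation estimator has $\mathscr R(a)\ge\|a\|^2/e_d(q)$.*

*(ii) For every $\epsilon>0$ there are a fixed $K$ and a $K$–evaluation estimator with $\mathscr R(a)\le(1+\epsilon)\|a\|^2/e_d(q)$ for all $a$.*

So a bounded number of evaluations comes arbitrarily close to the bound, and $n^\tau$ evaluations do not pass it. We do not claim that the range of $\tau$ is optimal. Some restriction, on stability or on the number of evaluations, is necessary.

**Theorem 6.** *Let $P=N(0,I_p)$ and $\bar e=\mathbb P(\chi^2_{d+5}>c^2)$. Then $\bar e>e_d(q)$. For every $\epsilon>0$, some function of $\hat M$ has $\mathscr R(a)\le(1+\epsilon)\|a\|^2/\bar e$ for all $a$.*

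For $q=1/2$, $\bar e$ exceeds $0.998$ in every dimension.

## References Cited

Bahadur, R. R. (1966): "A note on quantiles in large samples," *Annals of Mathematical Statistics*, 37, 577–580.

Bernardi, M., L. Petrella, and P. Stolfi (2017): "The sparse multivariate method of simulated quantiles," arXiv:1710.03453.

Boucheron, S., O. Bousquet, and G. Lugosi (2005): "Theory of classification: a survey of some recent advances," *ESAIM: Probability and Statistics*, 9, 323–375.

Carrasco, M., and J.-P. Florens (2000): "Generalization of GMM to a continuum of moment conditions," *Econometric Theory*, 16, 797–834.

Chamberlain, G. (1987): "Asymptotic efficiency in estimation with conditional moment restrictions," *Journal of Econometrics*, 34, 305–334.

Chernozhukov, V., and H. Hong (2003): "An MCMC approach to classical estimation," *Journal of Econometrics*, 115, 293–346.

Gervini, D., and V. J. Yohai (2002): "A class of robust and fully efficient regression estimators," *Annals of Statistics*, 30, 583–616.

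Hössjer, O. (1992): "On the optimality of S–estimators," *Statistics & Probability Letters*, 14, 413–419.

Jun, S. J., J. Pinkse, and Y. Wan (2010): "$\sqrt n$–consistent robust integration–based estimation," working paper, Pennsylvania State University, April version.

Kim, J., and D. Pollard (1990): "Cube root asymptotics," *Annals of Statistics*, 18, 191–219.

McKay, B. D., and N. C. Wormald (1990): "Uniform generation of random regular graphs of moderate degree," *Journal of Algorithms*, 11, 52–67.

Pitman, E. J. G. (1939): "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, 30, 391–421.

Rousseeuw, P. J. (1984): "Least median of squares regression," *Journal of the American Statistical Association*, 79, 871–880.

Rousseeuw, P. J., and A. M. Leroy (1987): *Robust regression and outlier detection*. Wiley.

van der Vaart, A. W., and J. A. Wellner (1996): *Weak convergence and empirical processes*. Springer.

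Zinde-Walsh, V. (2002): "Asymptotic theory for some high breakdown point estimators," *Econometric Theory*, 18, 1172–1196.

## Appendix A. Basics

In the appendices $z_i=(y_i-x_i^\intercal\theta_0,x_i)$, which has law $P_h$ when the parameter is $\theta_0+h$. We write $\mathbb P_n$ for the empirical measure, $\hat m(t)=\hat M(\theta_0+t)$, and $C$ for generic constants.

We use two standard facts about i.i.d. samples from an arbitrary law $Q$. First, for a Vapnik–Chervonenkis (VC) class of subsets $D$ of a set $D_0$,

$$\mathbb E\sup_D|\mathbb P_n(D)-Q(D)|\le C\{Q(D_0)/n\}^{1/2}, \tag{8}$$

where $C$ depends only on the VC dimension (van der Vaart and Wellner, 1996, theorems 2.6.7 and 2.14.1).

Second, let $\xi_k=C_0k\log n/n$ for a suitable $C_0=C_0(p)\ge1$. With probability at least $1-n^{-2}$, every intersection $D$ of at most $k$ open or closed half spaces of $\mathbb R^p$ satisfies

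$$|\mathbb P_n(D)-Q(D)|\le\{\xi_kQ(D)\}^{1/2}+\xi_k. \tag{9}$$

This is the VC inequality for relative deviations (Boucheron, Bousquet, and Lugosi, 2005, theorem 5.1). The logarithm of the relevant shatter coefficient is $O(k\log n)$.

By assumption A, if $A(t,m)$ and $A(t,m')$ are both within $\eta$ of $q$, then

$$|\log m-\log m'|\le|A(t,m)-A(t,m')|/\eta. \tag{10}$$

The first lemma is a uniform version of the representation of Bahadur (1966).

**Lemma A1.** *Let assumption A hold. Let the $z_i$ have law $Q_n$, where $|Q_n(D)-P(D)|\le C\{n^{-1/2}P(D)^{1/2}+n^{-3/4}\}$ for all Borel sets $D$. Then, uniformly in $t$,*

$$A\{t,\hat m(t)\}-q=-\mathbb P_n\chi_t+O_p(n^{-3/4}\sqrt{\log n})=O_p(n^{-1/2}).$$

*Proof.* Consider the slabs $\{|u-x^\intercal t|<\hat m(t)\}$ and $\{|u-x^\intercal t|\le\hat m(t)\}$. Both have $P$–measure $A\{t,\hat m(t)\}$, and their empirical measures enclose $N/n=q+O(1/n)$. By (8), $A\{t,\hat m(t)\}-q=O_p(n^{-1/2})$ uniformly.

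Each of the two slabs therefore differs from $S_t$ by two strips of $P$–measure $O_p(n^{-1/2})$. On these strips $\mathbb P_n-P$ is $O_p(n^{-3/4}\sqrt{\log n})$, by (9) and the condition on $Q_n$. Up to this error, both slabs have empirical measure $A\{t,\hat m(t)\}+\mathbb P_n\chi_t$. Compare with $N/n$. □

For a unit vector $\omega=(\omega_0,\dots,\omega_d)^\intercal$, let $Y(\omega)=\omega_0(\omega_1,\dots,\omega_d)^\intercal$. Let $\mathbb E_\omega$ denote the uniform average over the sphere. The next lemma is a case of the Funk–Hecke formula.

**Lemma A2.** *For a unit vector $\zeta$ and $r>0$,*

$$\mathbb E_\omega\{Y(\omega)I(|\omega^\intercal\zeta|\le r)\}=-\frac{2\kappa_d}{d}\,r(1-r^2)_+^{d/2}\,Y(\zeta).$$

*Proof.* By invariance, $\mathbb E_\omega\{\omega\omega^\intercal I(|\omega^\intercal\zeta|\le r)\}=b_0I_p+b_1\zeta\zeta^\intercal$. The left hand side of the lemma is then $b_1Y(\zeta)$.

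Put $w=\omega^\intercal\zeta$. Comparing the trace with the quadratic form at $\zeta$ gives $d\,b_1=\mathbb E\{(pw^2-1)I(|w|\le r)\}$. The density of $w$ is $\kappa_d(1-w^2)^{d/2-1}$, and $(1-pw^2)(1-w^2)^{d/2-1}$ is the derivative of $w(1-w^2)^{d/2}$. □

## Appendix B. Coupling

Assumptions A and B hold in this appendix. For fixed $h$, let $f=h^\intercal s^*$, and let $f_n$ be $fI(|f|\le n^{1/4})$ minus its mean. For large $n$ define

$$dQ_{n,h}=(1+f_n/\sqrt n)\,dP.$$

We have $f_n\to f$ in $L^2(P)$ and $\sup|f_n|=o(\sqrt n)$. Expanding the logarithm gives, under $P^n$,

$$\log\frac{dQ_{n,h}^n}{dP^n}=n^{-1/2}\sum_ih^\intercal s^*(z_i)-\frac12h^\intercal\mathscr I^*h+o_p(1). \tag{11}$$

In particular $Q_{n,h}^n$ is contiguous to $P^n$.

**Lemma B1.** *If $\mathscr I^*$ is nonsingular and the expectation in (5) is taken with $z_i\sim Q_{n,h}$, then (5) is at least $a^\intercal\mathscr I^{*-1}a$ for every estimator.*

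*Proof.* By (11), these experiments are locally asymptotically normal with information $\mathscr I^*$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, theorem 3.11.5) bounds the supremum over $F$ below by $\mathbb E\min\{b,(a^\intercal Z)^2\}$, where $Z\sim N(0,\mathscr I^{*-1})$. Let $b\to\infty$. □

**Lemma B2.** *Samples from $P_{h/\sqrt n}$ and $Q_{n,h}$ can be coupled so that their objective functions satisfy $\sup_t|\log\hat m(t)-\log\hat m'(t)|=o_p(\delta_n)$.*

*Proof.* Both laws satisfy the condition of lemma A1, by assumption B and the Cauchy–Schwarz inequality. Their total variation distance is $O(n^{-1/2})$. So there are i.i.d. pairs $(z_i,z_i')$ with these marginals and $\mathbb P(z_i\ne z_i')=O(n^{-1/2})$.

Now $\mathbb E|f_n-f|\le2n^{-1/4}\mathbb Ef^2$, and $\mathbb E\{(s^*-s)I_{S_t}\}=0$ by the definition of $s^*$. Hence

$$\sup_t|Q_{n,h}(S_t)-P_{h/\sqrt n}(S_t)|=O(n^{-3/4}).$$

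Apply (8) to the classes $\{z\in S_t,\,z\ne z'\}$ and $\{z'\in S_t,\,z\ne z'\}$, with $D_0=\{z\ne z'\}$. This gives $\sup_t|\mathbb P_n\chi_t-\mathbb P_n'\chi_t|=O_p(n^{-3/4})$. Lemma A1 and (10) complete the proof. □

## Appendix C. Exact Evaluations

Let $P=N(0,I_p)$, fix $h$, and let $K\le n^\tau$ with $\tau<1/(4d+32)$. We use that $s^*$ is bounded, which the proof of theorem 4 shows independently. We write $a\lesssim b$ if $a\le b(\log n)^C$ for large $n$. All bounds are uniform in the algorithm and in the parameter $v$ below.

**Interpolation.** Let $P^0$ and $P^1$ be $P_{h/\sqrt n}$ and $Q_{n,h}$ conditioned on $\|z\|\le\log n$. The conditioning changes their $n$–fold products by $o(1)$ in total variation. Put

$$\nu=P^1-P^0,\qquad P^v=P^0+v\nu\quad(0\le v\le1),\qquad\varphi=d\nu/dP^v.$$

On the ball $\|z\|\le\log n$ we have $dP_{h/\sqrt n}/dP=1+h^\intercal s/\sqrt n+O(\log^4n/n)$, where $s=ux$. Since $s^*-s$ is orthogonal to the indicators of slabs of half–width $c$,

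$$|\varphi|\lesssim n^{-1/2},\qquad\big|\nu\{|\omega^\intercal z|\le m\}\big|\lesssim n^{-1}\quad\text{if }\|\omega\|=1\text{ and }|m-c|\lesssim n^{-1/2}. \tag{12}$$

From now on the sample is drawn from $P^v$, and we condition on the algorithm's random seed.

**Conditioning on the evaluations.** The $j$–th evaluation amounts to choosing a unit vector $\omega_j$ and learning $m_j$, the $N$–th smallest of the $|\omega_j^\intercal z_i|$. Let $\Lambda(z)\in\{0,1\}^K$ have components $I(|\omega_j^\intercal z|<m_j)$.

The hyperplanes $\omega_j^\intercal z=\pm m_j$ cut $\mathbb R^p$ into at most $CK^p$ open cells $D$, and $\Lambda$ is constant on each. Let $P_D=P^v(D)$ and let $n_D$ be the number of observations in $D$. Cells with $P_D=0$ are ignored. Let $\mathscr O$ index the observations on the hyperplanes. Almost surely $|\mathscr O|\le pK$, because any $p+1$ observations are affinely independent under all changes of sign.

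Let $\mathscr G$ be generated by $\mathscr O$, the observations it indexes, the smallest index attaining each $m_j$, and $\sum_{i\notin\mathscr O}\Lambda(z_i)$. These data determine all $(\omega_j,m_j)$ recursively. Conversely, move the other observations to any positions off the hyperplanes that preserve the last sum. By induction on $j$, the run of the algorithm is unchanged.

Given $\mathscr G$, the other observations are therefore i.i.d. from $P^v$, conditioned only on that sum. In particular, the cell counts have conditional probability function

$$w\{(n_D)\}\propto\prod_D\frac{(nP_D)^{n_D}}{n_D!} \tag{13}$$

on the nonnegative integer vectors with the given values of $\sum_Dn_D$ and $\sum_Dn_D\Lambda(D)$.

Let $\mathscr N$ be the set of count vectors with $|n_D/n-P_D|\le(\xi_{2K}P_D)^{1/2}+\xi_{2K}$ for all $D$. By (9) and Markov's inequality, there is a $\mathscr G$–measurable event of probability at least $1-2/n$ on which

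$$\mathbb P(\mathscr N\mid\mathscr G)\ge1-1/n,\qquad\max_j|m_j-c|\lesssim n^{-1/2}. \tag{14}$$

Lemmas C1 to C3 are stated on this event. Define

$$\mu_D=\mathbb E\Big\{\Big(\frac{n_D}{nP_D}-1\Big)I_{\mathscr N}\ \Big|\ \mathscr G\Big\}.$$

We will show that $\mu_D$ is nearly an affine function of $\Lambda(D)$ on most cells. For large constants $C_1,C_2$, put

$$\rho=n^{-1/4},\qquad\lambda=\frac{\rho}{C_1K^2},\qquad\pi_n=\frac{\lambda}{C_2K^p},\qquad\varepsilon=2\Big(\frac{\xi_{2K}}{\pi_n}\Big)^{1/2}.$$

Then $\varepsilon\lesssim K^{(p+3)/2}n^{-3/8}$, so $\varepsilon\to0$. Call $D$ *heavy* if $P_D\ge\pi_n$, and *light* otherwise. For heavy cells, $|n_D/(nP_D)-1|\le\varepsilon$ on $\mathscr N$, and hence $|\mu_D|\le\varepsilon$.

**Lemma C1.** *Let the integers $k_D$ vanish on light cells and satisfy $\sum k_D=0$, $\sum k_D\Lambda(D)=0$, and $\sum|k_D|\le4K$. Then $|\sum k_D\mu_D|\le CK\varepsilon^2$.*

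*Proof.* Take a vector in $\mathscr N$ and in the support of (13). Since $K/(n\pi_n)\le\varepsilon^2$, adding $(k_D)$ keeps it in the support. Moreover,

$$\log\frac{w\{(n_D+k_D)\}}{w\{(n_D)\}}=-\sum_Dk_D\Big(\frac{n_D}{nP_D}-1\Big)+O(K\varepsilon^2).$$

Indeed, the ratio is a product of at most $4K$ factors $\{(n_D+l)/(nP_D)\}^{\pm1}$ with $|l|\le4K$.

The sum of $w\{(n_D+k_D)\}$ over these vectors is at most one. Using $e^r\ge1+r$ and (14), we obtain $-\sum k_D\mu_D\le1/n+CK\varepsilon^2$. Repeat with $(-k_D)$, and note that $1/n\le\varepsilon^2$. □

Nearly parallel evaluations produce light cells, so we group them. Join $j$ and $k$ if the sine of the angle between $\omega_j$ and $\omega_k$ is at most $\rho$. Call the connected components *clusters*.

In each cluster $J$ choose a spanning tree and a representative, with direction $\omega_J$ and slab indicator $\Lambda_J$. Change signs so that $\|\omega_j-\omega_k\|\le2\rho$ along the edges of the tree. Then $\|\omega_j-\omega_J\|\le2K\rho\to0$ for $j\in J$. Let $1_J\in\{0,1\}^K$ be the indicator vector of $J$.

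**Lemma C2.** *For each cluster $J$ there are at most $|J|$ pairs of heavy cells $(D_l^-,D_l^+)$ with $1_J=\sum_l\{\Lambda(D_l^-)-\Lambda(D_l^+)\}$.*

*Proof.* Let $b$ be uniform on the unit ball of $\omega_J^\perp$, and consider the segment $\{b+r\omega_J:c/2\le r\le2c\}$. For $j\in J$, it meets $\{\omega_j^\intercal z=m_j\}$ at one point $\zeta_j(b)$, with $r=c+o(1)$. It misses $\{\omega_j^\intercal z=-m_j\}$.

Let $k\notin J$. The gradient of $\omega_k^\intercal z$ along $\{\omega_j^\intercal z=m_j\}$ has norm greater than $\rho$. The affine map $\zeta_j$ inverts an orthogonal projection, so the gradient of $b\mapsto\omega_k^\intercal\zeta_j(b)$ also has norm greater than $\rho$. Hence

$$\mathbb P\big\{\big||\omega_k^\intercal\zeta_j(b)|-m_k\big|\le\lambda\big\}\le C\lambda/\rho.$$

For large $C_1$, the probability that this happens for some $j\in J$ and $k\notin J$ is at most $1/3$.

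The density of $P^v$ is bounded below on the union of the segments. The expected length of the segment inside light cells is thus at most $CK^p\pi_n$. For large $C_2$, this length is at least $\lambda$ with probability at most $1/3$. Fix $b$ for which neither event occurs.

On the segment, take the union of the open intervals of radius $\lambda$ around the points $\zeta_j(b)$, $j\in J$. It has at most $|J|$ components and meets no hyperplane of another cluster. Each component begins and ends with an open stretch of length $\lambda$ that meets no hyperplane. The cells $D_l^-$ and $D_l^+$ containing these stretches must be heavy. Finally, $\Lambda(D_l^-)-\Lambda(D_l^+)$ indicates those $j\in J$ for which $\zeta_j(b)$ lies in component $l$. Sum over $l$. □

**Lemma C3.** *$\mathbb E\{\sum_i\varphi(z_i)\mid\mathscr G\}\to0$, uniformly on the event (14).*

*Proof.* Call a cell *regular* if it is heavy and $\Lambda_j(D)$ is constant over $j$ in each cluster. Let $B$ be the union of the other cells. The light cells have total mass $O(\rho)$. For each edge of a spanning tree, the two slabs differ by a set of mass $\lesssim\rho$. So $P^v(B)\lesssim K\rho$, and we can fix a regular cell $D_0$.

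For regular $D$ we have

$$\Lambda(D)-\Lambda(D_0)=\sum_J\{\Lambda_J(D)-\Lambda_J(D_0)\}1_J.$$

Substituting lemma C2 turns this into a relation among at most $2+2K$ heavy cells, to which lemma C1 applies. For each cluster put $a_J=\sum_l(\mu_{D_l^-}-\mu_{D_l^+})$, and let

$$G(z)=\mu_{D_0}+\sum_Ja_J\{\Lambda_J(z)-\Lambda_J(D_0)\}.$$

Then $\sum_J|a_J|\le2K\varepsilon$ and $|G|\le3K\varepsilon$. On regular cells, $|\mu_D-G(D)|\le CK\varepsilon^2$.

Given its cell $D$, an observation outside $\mathscr O$ contributes $\nu(D)/P_D$ on average to $\sum_i\varphi(z_i)$. Also $\sum_D\nu(D)=0$. By (12) and (14),

$$\Big|\mathbb E\Big\{\sum_i\varphi(z_i)\ \Big|\ \mathscr G\Big\}-n\sum_D\mu_D\nu(D)\Big|\lesssim Kn^{-1/2}.$$

We split $n\sum_D\mu_D\nu(D)$ into four parts. Using (12) and $|\nu(D)|\lesssim n^{-1/2}P_D$,

$$\begin{aligned}
n\Big|\int G\,d\nu\Big|&\lesssim K\varepsilon\lesssim K^{(p+5)/2}n^{-3/8},\\
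n\sum_{D\text{ regular}}|\mu_D-G(D)|\,|\nu(D)|&\lesssim\sqrt n\,K\varepsilon^2\lesssim K^{p+4}n^{-1/4},\\
n\sum_{D\subset B}|G(D)|\,|\nu(D)|&\lesssim\sqrt n\,K^2\varepsilon\rho\lesssim K^{(p+7)/2}n^{-1/8},\\
n\sum_{D\subset B}|\mu_D|\,|\nu(D)|&\lesssim K^{(p+2)/2}n^{-1/8}+K^{p+1}n^{-1/2}.
\end{aligned}$$

The last line uses $|\mu_D|P_D\le(\xi_{2K}P_D)^{1/2}+\xi_{2K}$ and the Cauchy–Schwarz inequality over at most $CK^p$ cells. All four bounds vanish at a polynomial rate, because $\tau(p+7)<1/4$. □

## Appendix D. Theorems

**Proof of theorem 1.** The bounds on the objective function follow Rousseeuw (1984) and JPW. Let $\bar y=\max|y_i|$ and $\bar x=\max\|x_i\|$. Let $b>0$ be the minimum, over unit vectors $t$, of the $(\hat\gamma+1)$–th smallest $|x_i^\intercal t|$.

Replace at most $\min(n-N,N-\hat\gamma-1)$ observations, and let $M$ be the new objective function. At least $N$ original observations remain. At least $\hat\gamma+1$ of the $N$ smallest absolute residuals belong to original observations. Therefore

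$$b\|\theta\|-\bar y\le M(\theta)\le\bar y+\bar x\|\theta\|.$$

The zero set of $M$ is a finite union of affine subspaces and lies in the ball of radius $\bar y/b$. So it is finite, and its average is bounded. If it is empty, both integrals in (3) converge. With $r=1+2\bar y/b$,

$$\|\hat\theta\|\le r+\frac{\int_{\|\theta\|>r}\|\theta\|(b\|\theta\|/2)^{-d-3}d\theta}{\int(1+\bar y+\bar x\|\theta\|)^{-d-3}d\theta}.$$

This bound depends only on the original sample. Equivariance follows by changing variables, since (2) is homogeneous. □

**Proof of theorem 2.** For $|v-q|\le\eta$, let $G_t(v)=g(m)$, where $m$ solves $A(t,m)=v$. Then $G_t'(v)=g'(m)/\partial_mA(t,m)$ is continuous in $v$. By (10), assumptions A and C, and admissibility,

$$|G_t(v)|+|G_t'(v)|\le C(1+\|t\|)^{-d-1-\epsilon}.$$

Lemma A1, the mean value theorem, and dominated convergence give

$$\int t\,[g\{\hat m(t)\}-g\{m(t)\}]\,dt=-\int t\,G_t'(q)\,\mathbb P_n\chi_t\,dt+o_p(n^{-1/2}).$$

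Likewise $\int g\{\hat m(t)\}dt\xrightarrow{p}\int g\{m(t)\}dt$. The function $m$ is even by assumption C, so $\int t\,g\{m(t)\}dt=0$. This proves the expansion and the boundedness of $\psi_g$.

Multiplying $\hat m$ by any function with values in $[e^{-\delta_n},e^{\delta_n}]$ changes both integrals by $O_p(\delta_n)$. Hence $\hat\theta_g$ is stable.

Finally, $P_h(|u-x^\intercal t|\le m)=A(t-h,m)$. Assumption B and the implicit function theorem yield

$$\mathbb E(\chi_ts)=-\partial_tA\{t,m(t)\}=\mathscr D(t)\nabla m(t). \tag{15}$$

Thus $\mathbb E(\psi_gs^\intercal)=-\int t\,\nabla[g\{m(t)\}]^\intercal dt\big/\int g\{m(t)\}dt$. Integration by parts shows that this is $I_d$. □

**Proof of theorem 3.** (i) By contiguity, the convergence that defines stability also holds under $Q_{n,h}^n$. Under the coupling of lemma B2, the two values of $T_n$ therefore differ by $o_p(n^{-1/2})$. The loss in (5) is bounded and uniformly continuous, so its expectations under the two laws differ by $o(1)$ for each $h$ and $b$. Apply lemma B1.

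(ii) Take $g$ as in (2). The components of $\psi_g$ lie in $\mathscr L$, so $\mathbb E(\psi_gs^{*\intercal})=I_d$. Hence $\mathscr I^*$ is nonsingular.

Choose $t_1,\dots,t_K$ such that the projection $s_K$ of $s$ on the span of the $\chi_{t_j}$ has a variance $\mathscr I_K$ with $\mathscr I_K^{-1}\le(1+\epsilon)\mathscr I^{*-1}$. Write $\mathscr I_K^{-1}s_K=\sum_jb_j\chi_{t_j}$. Given a pilot estimator $\tilde\theta$ with $\Delta=\tilde\theta-\theta_0=O_p(n^{-1/2})$, put

$$T_n=\tilde\theta+\sum_jb_j\big[q-A\{t_j,\hat M(\tilde\theta+t_j)\}\big]. \tag{16}$$

The slabs form a Donsker class, and $t\mapsto\chi_t$ is continuous in $L^2(P)$. By lemma A1,

$$q-A\{t_j+\Delta,\hat m(t_j+\Delta)\}=\mathbb P_n\chi_{t_j}+o_p(n^{-1/2}).$$

By (15), the bracket in (16) is then $\mathbb P_n\chi_{t_j}-\mathbb E(\chi_{t_j}s^\intercal)\Delta+o_p(n^{-1/2})$. Since $\sum_jb_j\mathbb E(\chi_{t_j}s^\intercal)=I_d$,

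$$T_n-\theta_0=\mathscr I_K^{-1}\mathbb P_ns_K+o_p(n^{-1/2}). \tag{17}$$

The remainder is uniform over bounded values of $\sqrt n\Delta$, and over relative perturbations of $\hat M$ of size $\delta_n$. With $\tilde\theta=\hat\theta$, the estimator (16) is therefore stable. It is also regression equivariant, so $\mathscr R(a)=a^\intercal\mathscr I_K^{-1}a$. □

**Proof of theorem 4.** Under assumption D, $A(t,m)=P\{|u|\le m(1+\|t\|^2)^{-1/2}\}$. So $m(t)=c(1+\|t\|^2)^{1/2}$, $m(t)\mathscr D(t)=cf_1(c)$, and assumption C holds.

Substitute $\omega=(1,-t^\intercal)^\intercal/(1+\|t\|^2)^{1/2}$. The surface element is $(1+\|t\|^2)^{-(d+1)/2}dt$, and $Y(\omega)=-t/(1+\|t\|^2)$. The function $\chi_t$ becomes $\chi_\omega=I(|\omega^\intercal z|\le c)-q$. Since $\mathbb E_\omega\omega_0^2=1/(d+1)$, formula (4) with (2) reads

$$\psi=-\frac{(d+1)(d+3)}{cf_1(c)}\,\mathbb E_\omega\{Y(\omega)\chi_\omega\}.$$

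Lemma A2 with $\zeta=z/R$ and $r=c/R$ gives (6). Write it as $\psi=\beta H(R)Y(z/R)$, where $H(R)=R^{-1}(1-c^2/R^2)_+^{d/2}$.

Now apply lemma A2 to the uniformly distributed vector $z/R$, conditionally on $R$. It shows that $\mathbb E(\psi\chi_\omega)$ is a negative multiple of $Y(\omega)$, with a factor that does not depend on $\omega$. By (15), $\mathbb E(s\chi_\omega)=-cf_1(c)Y(\omega)$. Hence $s-b\psi$ is orthogonal to $\mathscr L$ for some scalar $b>0$.

The components of $\psi$ lie in $\mathscr L$, so $s^*=b\psi$. From $\mathbb E(\psi s^{*\intercal})=I_d$ we get $\mathscr I^*=bI_d$ and $\psi=\mathscr I^{*-1}s^*$. Consequently

$$\mathscr I^{*-1}=\operatorname{Var}\psi=\frac{\beta^2\,\mathbb EH^2(R)}{(d+1)(d+3)}\,I_d. \tag{18}$$

For admissible $g$, the identity $\mathbb E(\psi_gs^{*\intercal})=I_d$ implies $\operatorname{Var}\psi_g-\operatorname{Var}\psi=\operatorname{Var}(\psi_g-\psi)$. The same substitution gives $\psi_g=\mathbb E_\omega\{w_g(\omega)\chi_\omega\}$. Here $w_g(\omega)$ is a nonzero constant times $Y(\omega)m^{d+4}g'(m)$, evaluated at $m=c/|\omega_0|$. It is integrable and even, and has mean zero.

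Suppose that $\psi_g=\psi$ almost everywhere. Then the difference of the two weights integrates to zero over the cap $\{\omega:\omega^\intercal z>c\}$ for almost every $z$. By continuity, it does so over every cap smaller than a hemisphere. By the Lebesgue differentiation theorem, the weights agree almost everywhere. So $m^{d+4}g'(m)$ is constant for $m>c$, and $g(\infty)=0$ gives the stated form. The converse is immediate from (4).

For normal data $f_1(c)^2=(2/\pi)e^{-c^2}$, and (18) gives (7). As $d\to\infty$, $W/d\xrightarrow{p}1$ and $d/W$ is bounded in $L^2$. The expectation in (7) is thus asymptotic to $e^{-c^2}/d$. Since $2\Gamma(d/2+1)^2/\Gamma\{(d+1)/2\}^2\sim d$, we have $e_d(q)\to1$. □

**Proof of theorem 5.** (i) For an event $E$ determined by the evaluations,

$$(P^1)^n(E)-(P^0)^n(E)=\int_0^1\mathbb E_{P^v}\Big\{I_E\sum_i\varphi(z_i)\Big\}dv.$$

The event $E$ is $\mathscr G$–measurable. The contribution of the event (14) is uniformly $o(1)$ by lemma C3. Its complement has probability at most $2/n$, and $|\sum_i\varphi(z_i)|\lesssim\sqrt n$. So the laws of the estimator under $P_{h/\sqrt n}^n$ and $Q_{n,h}^n$ differ by $o(1)$ in total variation. Apply lemma B1 and theorem 4.

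(ii) The population version of $\hat M^2(\theta)$ is $c^2(1+\|\theta-\theta_0\|^2)$. Let $\iota_k$ be the $k$–th coordinate vector. By lemma A1, the pilot

$$\tilde\theta_k=\{\hat M^2(-\iota_k)-\hat M^2(\iota_k)\}/(4c^2),\qquad k=1,\dots,d,$$

is $\sqrt n$–consistent, uniformly over bounded sets of true parameters. Use it in (16). Then (17) holds with $\theta_0+h/\sqrt n$ as the true parameter, for every $h$. The number of evaluations is fixed. □

**Proof of theorem 6.** Call observation $i$ *visible* if $\hat M(\theta)=|y_i-x_i^\intercal\theta|$ on a nonempty open set. The affine pieces of $\hat M$ determine the visible observations up to sign.

Let $\hat z_i=(\hat u_i,x_i)$, where $\hat u_i=y_i-x_i^\intercal\hat\theta$, and fix $b>0$. By lemma A1, with probability approaching one,

$$0<\hat M(\hat\theta+t)<(c+b)(1+\|t\|^2)^{1/2}\quad\text{for all }t.$$

On this event, every $i$ with $\|\hat z_i\|>c+b$ is visible. Indeed, its absolute residual exceeds $\hat M$ on one open set and is below $\hat M$ on another. Almost surely, the hyperplanes on which it ties with other absolute residuals are distinct. Along a generic segment between the two sets, its rank therefore changes by at most one at a time. So its rank is $N$ on some open set.

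Let $w:[0,\infty)\to[0,1]$ be smooth, zero on $[0,c+b]$, and one on $[c+2b,\infty)$. Put $J_w=\mathbb E\{w(R)u^2\|x\|^2\}/d$ and

$$T_n=\hat\theta+\frac1{nJ_w}\sum_{i\text{ visible}}w(\|\hat z_i\|)\,\hat u_ix_i.$$

The summands are even in $\hat z_i$, so $T_n$ is a regression equivariant function of $\hat M$. With probability approaching one, the sum is unchanged when extended to all $i$.

Gaussian integration by parts gives $\mathbb E[\partial_u\{w(R)u\}xx^\intercal]=J_wI_d$. A Taylor expansion then yields

$$T_n-\theta_0=J_w^{-1}\mathbb P_n\{w(R)ux\}+o_p(n^{-1/2}).$$

As $b\downarrow0$, the asymptotic variance tends to $I_d/\bar e$, because

$$\mathbb E\{u^2\|x\|^2I(R>c)\}/d=\mathbb E\{R^4I(R>c)\}/\mathbb ER^4=\bar e.$$

Finally, $s^*$ vanishes for $R\le c$, so $\mathbb E\|sI(R>c)-s^*\|^2=d\{\bar e-e_d(q)\}$. This is positive, since $s^*$ is bounded and $sI(R>c)$ is not. □
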